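# Generalized Thresholding of Large Covariance Matrices With Fewer Than Four Moments

Claude

*Autonomous unpublished manuscript*

We extend the operator norm theory of generalized thresholding from sub-Gaussian data to data with $k$ moments, for any $k>2$. The thresholding operator is applied to a pilot estimate in which only one factor of each product is truncated, and the threshold adapts to the unknown sparsity. For $k=4$ we recover the rate of Rothman, Levina, and Zhu. For $k<4$, if linear combinations of the variables have bounded $k$th moments, we improve the rate of existing robust estimators by a polynomial factor and prove a matching minimax lower bound. With $c_0$ nonzero entries per row, the optimal rate in high dimensions is $c_0^{3/2-2/k}(\log p/n)^{1-2/k}$, compared with the earlier $c_0(\log p/n)^{1-2/k}$. For approximately sparse matrices the exponent of $n$ improves as well. We also show that no polynomial gain is possible if only the coordinates have bounded moments, or if all true zeros must be estimated as zeros.

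KEY WORDS: Covariance; Heavy tails; High-dimensional data; Minimax rate; Sparsity; Thresholding.

## 1. INTRODUCTION

Thresholding is a standard way to estimate a covariance matrix $\Sigma$ when the dimension $p$ is large relative to the sample size $n$. Its operator norm theory begins with Bickel and Levina (2008) and El Karoui (2008). Rothman, Levina, and Zhu (2009) extended this theory to generalized thresholding operators, that is, functions $s_\lambda$ such that

(i) $|s_\lambda(z)|\le |z|$;

(ii) $s_\lambda(z)=0$ for $|z|\le\lambda$;

(iii) $|s_\lambda(z)-z|\le\lambda$.

These include hard and soft thresholding, SCAD, and the adaptive lasso. Their main theorem concerns the class

$$
\mathcal U_\tau(q,c_0,M)=\Big\{\Sigma:\ \sigma_{ii}\le M,\ \max_i\sum_j|\sigma_{ij}|^q\le c_0\Big\},\qquad 0\le q<1,
$$

where $0^0=0$. It states that if the coordinates are sub-Gaussian, generalized thresholding of the sample covariance converges at the rate

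$$
c_0(\log p/n)^{(1-q)/2}. \tag{1}
$$

Two lines of later work are relevant here. The first sharpens the theory for light tails. Cai and Zhou (2012) proved that (1) is minimax when all linear combinations of the variables are sub-Gaussian, under growth conditions on $p$ and $c_0$. Cai and Liu (2011) introduced entry-dependent thresholds, and Deshpande and Montanari (2016) reduced the logarithmic factor in spiked models.

The second line weakens the tail condition, which is often unrealistic for financial and genomic data. The work closest to ours is that of Avella-Medina, Battey, Fan, and Li (2018), who threshold a robust pilot estimate at the level of its largest entrywise error. They obtain (1) under four moments, and consistency under $k\in(2,4)$ moments. With optimal scalar mean estimates (Bubeck, Cesa-Bianchi, and Lugosi 2013; Devroye et al. 2016), this approach gives

$$
c_0(\log p/n)^{(1-q)(1-2/k)}. \tag{2}
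$$

To our knowledge, (2) is the best rate available under moment assumptions, and its optimality has not been settled. Faster rates are known for the shape matrix of an elliptical law (Goes, Lerman, and Nadler 2020). Without sparsity, Srivastava and Vershynin (2013) and Tikhomirov (2018) showed that $k>2$ moments of all linear combinations suffice for the Gaussian sample size $n\asymp p$.

In this article we determine the effect of having fewer than four moments in the sparse problem. A single covariance cannot be estimated faster than $n^{-(1-2/k)}$. However, if linear combinations have bounded moments, only a few entries of each row need to suffer an error this large. One can then threshold well below the largest entrywise error and improve on (2). We prove that the resulting rate is optimal. It is slower than (1) for every $k<4$, so in the sparse problem the Gaussian sample size does require four moments.

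Section 2 gives the moment condition, examples, and the estimator. Section 3 establishes the convergence rate and the sparsity properties, and Section 4 gives the lower bound. Proofs are collected in the Appendix.

## 2. GENERALIZED THRESHOLDING FOR HEAVY-TAILED DATA

### 2.1 The Moment Condition and Examples

Let $X_1,\dots,X_n$ be iid from a distribution $F$ on $\mathbb R^p$ with mean zero and covariance $\Sigma$. We write $|u|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|\xi\|_k=(E|\xi|^k)^{1/k}$. For $2<k\le4$ and $\Lambda\ge1$, assume that

$$
\max_j\|X_{1j}\|_k^2\le M,\qquad \sup_{|u|=1}\|u^TX_1\|_k^2\le M\Lambda. \tag{3}
$$

An unknown mean can be removed by passing to $(X_{2l}-X_{2l-1})/\sqrt2$, which halves $n$ and doubles $M$. Condition (3) covers three common assumptions.

*Moments of the coordinates only.* If $\Lambda=p$, the second inequality follows from the first. This is the type of assumption behind (1) and (2).

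*Norm equivalence.* Suppose that

$$
\|u^TX_1\|_k^2\le\kappa\,u^T\Sigma u\quad\text{for all }u. \tag{4}
$$

This holds for multivariate $t$ laws with more than $k$ degrees of freedom, and for linear transformations of independent standardized variables with bounded $k$th moments. On $\mathcal U_\tau(q,c_0,M)$ we have $\|\Sigma\|\le M^{1-q}c_0$. Hence (3) holds with $\kappa M$ in place of $M$ and $\Lambda=\max(1,c_0/M^q)$.

*Bounded linear combinations.* A bounded $\Lambda$ is the moment analogue of the assumption of Cai and Zhou (2012). It follows from (4) if $\|\Sigma\|$ is bounded.

Dividing the data by $\sqrt M$ changes $c_0$ to $c_0/M^q$, so from now on we take $M=1$. Let $\mathcal P(k,\Lambda,q,c_0)$ be the set of centered distributions that satisfy (3) and have $\Sigma\in\mathcal U_\tau(q,c_0,1)$.

### 2.2 The Estimator

Throughout, $p\ge2$ and $n\ge K=\lceil32\log p\rceil$. Put

$$
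\beta=1-\frac2k,\qquad \gamma=\frac2k-\frac12,\qquad \epsilon=\frac{8K}{n}\asymp\frac{\log p}{n},\qquad \delta_t=\epsilon^\beta t^{-\gamma},
$$

and let $\mathcal T=\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$. Note that $\beta+\gamma=1/2$. The estimator is computed in three steps.

*Step 1: Pilot estimates.* Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ observations. For $t\in\mathcal T$, let $\hat\sigma_{ij}(t)$ be the median of the $K$ block averages of

$$
X_{li}\,1\big(|X_{li}|\le(t\epsilon)^{-1/k}\big)\,X_{lj}. \tag{5}
$$

*Step 2: Thresholding.* Let $D_i(t)=\#\{j:|\hat\sigma_{ij}(t)|>4\delta_t\}$, and define

$$
\hat t_i=\min\{t\in\mathcal T:\ D_i(t')\le2\Lambda t'\text{ for all }t'\in\mathcal T,\ t'\ge t\}. \tag{6}
$$

The largest element of $\mathcal T$ always qualifies. Set $a_{ij}=s_{\lambda_i}(\hat\sigma_{ij}(\hat t_i))$, where $\lambda_i=4\delta_{\hat t_i}$.

*Step 3: Symmetrization.* Start from $S=\{1,\dots,p\}$. Choose $i\in S$ to minimize $\sum_{j\in S}|a_{ij}-a_{ji}|$, set $\tilde\sigma_{ij}=\tilde\sigma_{ji}=a_{ji}$ for all $j\in S$, and remove $i$ from $S$. Repeat until $S$ is empty, and call the result $\tilde\Sigma$.

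The procedure takes $O(np^2\log p)$ operations. It uses the constants in (3), but neither $q$ nor $c_0$.

The second factor in (5) is deliberately left untruncated. The bias is then linear in that factor, so (3) bounds the Euclidean norm of a whole row of biases. Truncating the product, or both factors, would destroy this linearity.

The individual ingredients have precedents. The median of means goes back to Nemirovsky and Yudin (1983), and Fan, Wang, and Zhu (2021) truncate the response in heavy-tailed regression. Cherapanamjeri et al. (2022) use moments of linear combinations to estimate a mean vector with infinite variance. Rule (6) borrows from the method of Lepskii (1990) and from false discovery rate thresholding (Abramovich et al. 2006). Step 3 uses a weighted form of the ordering of Matula and Beck (1983), in place of the linear program with which Yuan (2010) symmetrizes an inverse covariance estimate.

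## 3. CONSISTENCY AND SPARSITY

Define

$$
r_n=c_0\min\Big\{\epsilon^\beta,\ \big[\epsilon^\beta(\Lambda/c_0)^\gamma\big]^{1/(1-q\gamma)}\Big\}^{1-q}. \tag{7}
$$

**Theorem 1 (Consistency).** Let $s_\lambda$ be any generalized thresholding operator, and let (3) hold with $M=1$ and $2<k\le4$. There is an absolute constant $C$ such that, with probability at least $1-1/p$,

$$
\|\tilde\Sigma-\Sigma\|\le C\max_i\min_{t\in\mathcal T}\Big\{\sum_j\min(|\sigma_{ij}|,\delta_t)+\Lambda(t-1)\delta_t\Big\}. \tag{8}
$$

On the same event, for every $q\in[0,1)$ and $c_0>0$ such that $\Sigma\in\mathcal U_\tau(q,c_0,1)$,

$$
\|\tilde\Sigma-\Sigma\|\le3Cr_n. \tag{9}
$$

For $k=4$, we have $\gamma=0$ and $r_n$ is the rate (1). For $k<4$, the first term of the minimum in (7) gives (2). The second term is smaller as soon as $\Lambda<c_0\epsilon^{-q\beta}$. Table 1 shows the outcome for the examples of Section 2.1.

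*Table 1. Order of $r_n$ for $\epsilon\le1\le c_0$. The first row is the earlier rate (2).*

| Assumption | General $k,q$ | $k=3,\ q=0$ | $k=3,\ q=1/2$ |
|---|---|---|---|
| $\Lambda\ge c_0\epsilon^{-q\beta}$ | $c_0\epsilon^{\beta(1-q)}$ | $c_0\epsilon^{1/3}$ | $c_0\epsilon^{1/6}$ |
| $\Lambda\asymp c_0$ | $c_0\epsilon^{\beta(1-q)/(1-q\gamma)}$ | $c_0\epsilon^{1/3}$ | $c_0\epsilon^{2/11}$ |
| $\Lambda\asymp1$ | $\big[c_0^{1-\gamma}\epsilon^{\beta(1-q)}\big]^{1/(1-q\gamma)}$ | $c_0^{5/6}\epsilon^{1/3}$ | $c_0^{10/11}\epsilon^{2/11}$ |

For $q=0$ and bounded $\Lambda$, the error tends to zero when

$$
n\gg c_0^{(3k-4)/(2k-4)}\log p,
$$

whereas (2) requires $n\gg c_0^{k/(k-2)}\log p$. As $k$ decreases to 2, the ratio of these exponents tends to $1/2$.

Rothman, Levina, and Zhu (2009) also proved sparsistency: with high probability, their estimator vanishes at every true zero. Our thresholds allow some false positives. The next result bounds their number and shows that they cannot be avoided.

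**Theorem 2 (Sparsity).**

(a) On the event of Theorem 1,

$$
\#\{(i,j):\tilde\sigma_{ij}\ne0,\ \sigma_{ij}=0\}\le\tfrac49\,\#\{(i,j):\sigma_{ij}\ne0\}.
$$

The left side is zero if every row of $\Sigma$ has at most $\Lambda$ nonzero entries.

(b) Let $c_0\ge2$. Suppose that for every $F\in\mathcal P(k,1,q,c_0)$, an estimator $\check\Sigma$ vanishes at all zeros of $\Sigma$ with probability at least $0.99$. Then for some Gaussian $F$ in this class, with probability at least $0.9$,

$$
\|\check\Sigma-\Sigma\|\ge c\min\{1,\ pn^{-\beta},\ c_0n^{-\beta(1-q)}\},
$$

where $c>0$ is an absolute constant.

Thus, in high dimensions, a uniformly sparsistent estimator can improve on (2) by at most a logarithmic factor.

## 4. OPTIMALITY OF THE RATE

Let

$$
R_n=\min\Big\{r_n,\ \Lambda,\ \Lambda\Big(\frac{p}{\Lambda n}\Big)^\beta\Big\}.
$$

**Theorem 3 (Lower bound).** Fix $2<k<4$, $0\le q<1$, and $0<\eta<1$. There are constants $c,p_0>0$, depending only on $k,q,\eta$, with the following property. If

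$$
p\ge p_0,\qquad c_0\ge42,\qquad \min(\Lambda,c_0\epsilon^{-q\beta})\le p^{1-\eta}, \tag{10}
$$

then every estimator $\check\Sigma$ satisfies

$$
\sup_{F\in\mathcal P(k,\Lambda,q,c_0)}P_F\big(\|\check\Sigma-\Sigma\|\ge cR_n\big)\ge\frac1{20}.
$$

If $\Lambda\le c_0/2$, the supremum may be restricted to distributions that also satisfy (4) with $\kappa=27$.

**Corollary 1 (Minimax rate).** Under the conditions of Theorem 3, suppose that $\Lambda$ is bounded, or $p\ge\Lambda n$, or $\Lambda=p$. Then some estimator has error $O(R_n)$ with probability at least $1-1/p$, uniformly on $\mathcal P(k,\Lambda,q,c_0)$. Hence $R_n$ is the minimax rate.

In particular, for bounded $\Lambda$ and at most $c_0$ nonzero entries per row, the minimax rate is

$$
\min\Big\{1,\ \Big(\frac pn\Big)^{1-2/k},\ c_0^{3/2-2/k}\Big(\frac{\log p}{n}\Big)^{1-2/k}\Big\}.
$$

The case $\Lambda=p$ shows that (2) is optimal when only the coordinates are constrained. Some condition on linear combinations is therefore necessary for our improvement.

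For any $\Lambda$ allowed by (10), $\tilde\Sigma$ is rate optimal whenever $R_n\asymp r_n$. We do not determine the rate in the remaining dense regime, where $\Lambda$ is unbounded and the last term of $R_n$ is the smallest.

The proof of Theorem 3 follows Cai and Zhou (2012) in testing one row at a time while averaging over its support. The new element is the family of distributions. A sparse expander graph is spectrally close to a matrix of rank one, a fact familiar from graph sparsification (Batson, Spielman, and Srivastava 2012). We put the rank-one part in one rare mixture component and the remainder in a second, rarer one. The total covariance is sparse, but neither component is observed often enough to reveal the signs of its rows.

## APPENDIX: PROOFS

We first record the known facts that are needed.

**Lemma 1.**

(a) If each of $K$ independent variables lies in a given interval with probability at least $3/4$, then their median lies outside it with probability at most $e^{-K/8}$.

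(b) Let $A$ be the adjacency matrix of a random graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and let $\Delta=m\max p_{ij}$. The following holds with probability at least $1-1/m$. If $A'$ is obtained by deleting the edges incident to any set of at most $10m/\Delta$ vertices, and $\Delta'$ is its maximum degree, then $\|A'-EA\|\le C(\sqrt\Delta+\sqrt{\Delta'})$, with $C$ absolute.

(c) Let $\phi_v$ be the centered normal density with covariance $\begin{pmatrix}1&v^T\\v&I/2\end{pmatrix}$. If $|v|,|v'|\le1/4$, then

$$
\int\frac{\phi_v\phi_{v'}}{\phi_0}=(1-2v^Tv')^{-1}\le1+4(v^Tv')_+.
$$

(d) For independent centered $\xi_l$ and $1\le r\le2$, we have $E|\sum_l\xi_l|^r\le2\sum_lE|\xi_l|^r$.

Part (a) follows from Hoeffding's inequality. Part (b) is a case of the main theorem of Le, Levina, and Vershynin (2017), which extends Feige and Ofek (2005). Part (c) follows, after rescaling, from the identity $\int f_{I+A}f_{I+A'}/f_I=\det(I-AA')^{-1/2}$, where $f_V$ is the $N(0,V)$ density and $\|A\|,\|A'\|<1$. Part (d) is due to von Bahr and Esseen (1965).

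**Lemma 2.** Under (3) with $M=1$, there are nonrandom numbers $b_{ij}(t)$ satisfying

$$
\sum_jb_{ij}(t)^2\le\Lambda t\delta_t^2,\qquad |b_{ij}(t)|\le\sqrt t\,\delta_t, \tag{A.1}
$$

such that, with probability at least $1-1/p$,

$$
|\hat\sigma_{ij}(t)-\sigma_{ij}|\le\delta_t+|b_{ij}(t)|\quad\text{for all }i,j\text{ and }t\in\mathcal T. \tag{A.2}
$$

*Proof.* Let $T=(t\epsilon)^{-1/k}$ and $b_{ij}(t)=E[X_{1i}1(|X_{1i}|>T)X_{1j}]$. The variable (5) has mean $\sigma_{ij}-b_{ij}(t)$. For any $u$, the inequalities of Hölder and Markov give

$$
\Big|\sum_ju_jb_{ij}(t)\Big|\le\|X_{1i}\|_k\,\|u^TX_1\|_k\,P(|X_{1i}|>T)^\beta\le\|u^TX_1\|_k\,(t\epsilon)^\beta.
$$

Since $(t\epsilon)^\beta=\sqrt t\,\delta_t$, maximizing over unit vectors and over coordinate vectors proves (A.1).

Because $k\le4$, we have $2k/(k-2)\ge k$. By Hölder's inequality, the second moment of (5) is at most

$$
\Big(E|X_{1i}|^{2k/(k-2)}1(|X_{1i}|\le T)\Big)^{(k-2)/k}\|X_{1j}\|_k^2\le T^{4-k}.
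$$

Each block has at least $n/(2K)=4/\epsilon$ observations, so its average has variance at most $T^{4-k}\epsilon/4=\delta_t^2/4$. By Chebyshev's inequality and Lemma 1(a), each inequality in (A.2) fails with probability at most $p^{-4}$. There are $p^2|\mathcal T|\le p^3$ of them. ∎

**Lemma 3.** If $\max_i\sum_j|a_{ij}-\sigma_{ij}|\le R$, then $\|\tilde\Sigma-\Sigma\|\le3R$.

*Proof.* Since $\Sigma$ is symmetric, $\sum_{i,j\in S}|a_{ij}-a_{ji}|\le2R|S|$ for every $S$. The index $i$ removed from $S$ therefore satisfies $\sum_{j\in S}|a_{ij}-a_{ji}|\le2R$.

For $j$ removed before $i$ we have $\tilde\sigma_{ij}=a_{ij}$, and for all other $j$ we have $\tilde\sigma_{ij}=a_{ji}$. Thus $\sum_j|\tilde\sigma_{ij}-\sigma_{ij}|\le3R$ for every $i$. The operator norm of a symmetric matrix is at most its largest absolute row sum. ∎

*Proof of Theorem 1.* Work on the event (A.2) and fix a row $i$. Write $\hat t=\hat t_i$ and

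$$
L(x)=\sum_j\min(|\sigma_{ij}|,x),\qquad m(x)=\#\{j:|\sigma_{ij}|>x\}.
$$

Let $\mathcal B_t=\{j:|b_{ij}(t)|>\delta_t\}$. By (A.1), $|\mathcal B_t|\le\Lambda t$ and $\mathcal B_1$ is empty. Outside $\mathcal B_t$ the pilot error is at most $2\delta_t$, so

$$
D_i(t)\le\Lambda t+m(2\delta_t),\qquad m(6\delta_t)\le\Lambda t+D_i(t). \tag{A.3}
$$

Consider $e_j(t)=|s_{4\delta_t}(\hat\sigma_{ij}(t))-\sigma_{ij}|$. There are three cases.

- If $j\notin\mathcal B_t$ and $|\sigma_{ij}|\le2\delta_t$, then $e_j(t)=|\sigma_{ij}|$ by (ii).
- If $j\notin\mathcal B_t$ and $|\sigma_{ij}|>2\delta_t$, then $e_j(t)\le6\delta_t$ by (iii).
- If $j\in\mathcal B_t$, then $e_j(t)\le5\delta_t+|b_{ij}(t)|\le6b_{ij}(t)^2/\delta_t$ by (iii).

Summing and using (A.1), we get

$$
\sum_je_j(t)\le6L(\delta_t)+6\Lambda t\delta_t\,1(t>1). \tag{A.4}
$$

If $\hat t>1$, minimality in (6) gives $D_i(\hat t/2)>\Lambda\hat t$. By (A.3),

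$$
m(2\delta_{\hat t/2})>\Lambda\hat t/2. \tag{A.5}
$$

Since $\delta_t$ is nonincreasing, this implies $\Lambda\hat t\delta_{\hat t}\le2L(\delta_{\hat t})$. Whether or not $\hat t>1$, (A.4) therefore yields

$$
\sum_j|a_{ij}-\sigma_{ij}|\le18L(\delta_{\hat t}). \tag{A.6}
$$

Now take any $t\in\mathcal T$. If $t\le\hat t$, then $L(\delta_{\hat t})\le L(\delta_t)$. Suppose instead that $t>\hat t$. For each $u\in\mathcal T$ with $\hat t\le u<t$, (6) and (A.3) give $m(6\delta_{2u})\le6\Lambda u$, and hence

$$
L(6\delta_u)-L(6\delta_{2u})\le6\delta_u\,m(6\delta_{2u})\le36\Lambda u\delta_u.
$$

The numbers $u\delta_u$ grow geometrically along $\mathcal T$, with ratio $2^{1-\gamma}\ge\sqrt2$. Summing over $u$, we obtain

$$
L(\delta_{\hat t})\le L(6\delta_t)+90\Lambda t\delta_t\le6L(\delta_t)+180\Lambda(t-1)\delta_t.
$$

Together with (A.6) and Lemma 3, this proves (8).

For (9), note that $L(x)\le c_0x^{1-q}$, and put

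$$
t_*=(c_0\epsilon^{-q\beta}/\Lambda)^{1/(1-q\gamma)}.
$$

Direct substitution shows that

$$
\Lambda t_*\delta_{t_*}=c_0\delta_{t_*}^{1-q},\qquad r_n=c_0\min(\delta_1,\delta_{t_*})^{1-q}. \tag{A.7}
$$

If $t_*\le1$, the choice $t=1$ bounds the braces in (8) by $r_n$. If $1<t_*\le\max\mathcal T$, a grid point $t\in[t_*,2t_*)$ bounds them by $3r_n$. If $t_*>\max\mathcal T$, take $t=\max\mathcal T\ge p$. Then $L(\delta_t)\le p\delta_t\le\Lambda t\delta_t\le r_n$, and the braces are at most $2r_n$. ∎

In the remaining proofs we use that, for $k\le4$, a centered normal variable with variance $v$ has $k$th absolute moment at most $(2v)^{k/2}$.

*Proof of Theorem 2.* (a) Let $d_i$ be the number of nonzero entries in row $i$ of $\Sigma$. If $\sigma_{ij}=0$ and $a_{ij}\ne0$, then (ii) and (A.2) imply $|b_{ij}(\hat t_i)|>3\delta_{\hat t_i}$. By (A.1), there is no such $j$ when $\hat t_i=1$. When $\hat t_i>1$, there are at most $\Lambda\hat t_i/9\le2d_i/9$ of them, by (A.5).

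Step 3 at most doubles the total number of false positives, which proves the bound. Finally, (A.5) shows that $\hat t_i>1$ requires $d_i>\Lambda$.

(b) Let $\pi=1/(100n)$, $a=\pi^\beta/8$, and

$$
m=\big\lfloor\min\{\pi^{-\beta},\ (c_0-1)a^{-q},\ p/2\}\big\rfloor\ge1.
$$

Let $A$ be the $p\times p$ adjacency matrix of the complete bipartite graph between two disjoint sets of $m$ coordinates. For a perfect matching $\mu$ of this graph, let $A_\mu$ be its adjacency matrix. Define

$$
F_0=N(0,I/8+aA),\qquad F_\mu=(1-\pi)F_0+\pi N\Big(0,\frac{(1-\pi)a}{\pi}(I-A_\mu)\Big).
$$

The two normal covariances are positive semidefinite, with norms at most $1/4$ and $\pi^{-2/k}/4$. Hence, under each of these laws, $E|u^TX_1|^k\le2\cdot2^{-k/2}\le1$ for unit $u$. Also, $\sum_j|\sigma_{ij}|^q\le1+ma^q\le c_0$. All the laws thus belong to $\mathcal P(k,1,q,c_0)$.

The covariance of $F_\mu$ vanishes on $\mu$, and the total variation distance between $F_0^n$ and $F_\mu^n$ is at most $n\pi=0.01$. So for each $\mu$, the $F_0$-probability that $\check\Sigma$ has a nonzero entry on $\mu$ is at most $0.02$.

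Suppose that the $m\times m$ cross block of $\check\Sigma$ has $\ell\ge m/2$ nonzero rows, and mark one nonzero entry in each. The number $W$ of marked entries on a uniformly random matching satisfies $EW=\ell/m$ and $EW(W-1)\le(\ell/m)^2$. Therefore

$$
P(W>0)\ge(EW)^2/EW^2\ge1/3.
$$

Averaging over $\mu$, we see that $\ell\ge m/2$ has $F_0$-probability at most $0.06$. On the complementary event, at least $m/2$ rows of the cross block are zero, and $\|\check\Sigma-\Sigma\|\ge ma/\sqrt2$. This has the required order. ∎

*Proof of Theorem 3.* Constants may depend on $k,q,\eta$, and $p_0$ is taken sufficiently large.

*Step 1: Parameters.* Put $\epsilon_0=\eta\log p/(3n)$, so that $\epsilon_0\asymp\epsilon$ and $\epsilon_0\le1/3$. Let

$$
V=c_0\epsilon_0^{-q\beta}/42\ge1,\qquad h=\lfloor\min(\Lambda,V)\rfloor,\qquad N=\lfloor p/(2h)\rfloor.
$$

By (10), $N\ge p^{\eta/2}$ and $1\le n\epsilon_0\le\log N$. Let $d$ be the largest positive integer such that

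$$
hd^{1-q\gamma}\le V,\qquad d^{1+1/(2\beta)}\epsilon_0\le\min(1/3,N/n). \tag{A.8}
$$

Both inequalities hold for $d=1$. Set $\pi_1=d\epsilon_0$ and $\pi_2=d^{1+1/(2\beta)}\epsilon_0$. Then $\pi_1\le\pi_2\le1/3$ and

$$
\pi_2^\beta=\sqrt d\,\pi_1^\beta=d^{1-\gamma}\epsilon_0^\beta,\qquad n\pi_1\le d\log N,\qquad n\pi_2\le N,\qquad d^2\le N^{1-\zeta}, \tag{A.9}
$$

where $\zeta=(1-2\beta)/(1+2\beta)>0$. The last inequality follows from $d^{1+1/(2\beta)}\le N$.

We claim that

$$
h\pi_2^\beta\gtrsim R_n. \tag{A.10}
$$

If $V\le\Lambda$, then $h\pi_2^\beta\ge V\epsilon_0^\beta/2\gtrsim r_n$. Otherwise $h\asymp\Lambda$, and we use that $2d$ violates one of the inequalities in (A.8). If it violates the first, then $d\gtrsim t_*$, and (A.7) gives $h\pi_2^\beta\gtrsim\Lambda t_*\delta_{t_*}\ge r_n$. If it violates the second, then $\pi_2\gtrsim\min\{1,p/(\Lambda n)\}$. This proves (A.10).

*Step 2: The prior.* Let $x_1,\dots,x_N$ be independent uniform signs. Independently, let $G$ be an $N\times N$ matrix of independent Bernoulli$(d/N)$ variables, viewed as a bipartite graph. Obtain $G'$ by deleting all edges at vertices of degree greater than $20d$. Let $J$ be the $N\times N$ matrix of ones.

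By Chernoff's bound, a given vertex has degree at least $20d$ with probability at most $e^{-20d}$. By Markov's inequality, the number of such vertices exceeds $10N/d$ with probability at most $de^{-20d}$. Lemma 1(b), with $m=2N$ and $\Delta=2d$, shows that for an absolute constant $C_1\ge1$ the event

$$
\mathcal E=\{\|G'-(d/N)J\|\le C_1\sqrt d\}
$$

has probability at least $1-1/(2N)-de^{-20d}$.

Let $\rho\le1/(2C_1)$ be a small positive constant, to be fixed in Step 3. On $\mathcal E$, define

$$
H_1=\frac{\rho}{\sqrt d}\operatorname{diag}(x)\Big(G'-\frac dNJ\Big),\qquad H_2=\frac\rho N\operatorname{diag}(x)J.
$$

Off $\mathcal E$, set $H_1=H_2=0$. The matrices

$$
\Gamma_l=\begin{pmatrix}I&H_l\\H_l^T&I\end{pmatrix},\qquad l=1,2,
$$

have all eigenvalues in $[1/2,3/2]$. With $w=1(h\le c_0/2)$, let

$$
Y\sim\sum_{l=1}^2\pi_l\,N(0,\pi_l^{-2/k}\Gamma_l)+(1-\pi_1-\pi_2)\,N(0,wI).
$$

Form $X\in\mathbb R^p$ by repeating each coordinate of $Y/3$ exactly $h$ times and padding with zeros. Given $(x,G)$, the data are $n$ independent copies of $X$.

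We check that the law of $X$ belongs to the class. For unit $u$, we have $E|u^TY|^k\le3\cdot3^{k/2}\le3^k$. Since $h\le\Lambda$, (3) follows. On $\mathcal E$, the first identity in (A.9) shows that the cross block of $\operatorname{cov}(Y)$ is

$$
\pi_1^\beta H_1+\pi_2^\beta H_2=\frac{\rho\pi_2^\beta}{d}\operatorname{diag}(x)G'. \tag{A.11}
$$

The dense terms have cancelled, and the two diagonal blocks are multiples of $I$. By (A.8) and (A.9),

$$
hd(\pi_2^\beta/d)^q=hd^{1-q\gamma}\epsilon_0^{q\beta}\le c_0/42.
$$

The cross block therefore contributes at most $20c_0/42$ to $\sum_j|\sigma_{ij}|^q$. The $h$ copies of a coordinate contribute at most $h\le c_0/2$ if $w=1$, and at most $h\pi_2^{q\beta}\le c_0/42$ if $w=0$. Thus the law of $X$ is in $\mathcal P(k,\Lambda,q,c_0)$.

If $\Lambda\le c_0/2$, then $w=1$ and $\operatorname{cov}(Y)\succeq I/3$. In that case (4) holds with $\kappa=27$.

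*Step 3: No sign can be recovered.* Fix $i\le N$. Let $g$ be row $i$ of $G$, and let $|g|_1$ be its sum. Let $G_-$ be the graph without this row vertex, and let $G'_-$ be obtained from $G_-$ by the same deletion rule.

Let $\mathcal E_i$ be the event that $|g|_1\le20d$ and every neighbor of $i$ has degree less than $20d$ in $G_-$. Since $g$ and $G_-$ are independent, $P(\mathcal E_i^c)\le(1+d)e^{-20d}$. Hence $P(\mathcal E\cap\mathcal E_i)\ge0.99$.

On $\mathcal E_i$, the graph $G'$ consists of $G'_-$ together with the unchanged row $g$. So on $\mathcal E\cap\mathcal E_i$, listing coordinate $i$ first,

$$
\Gamma_l=\begin{pmatrix}1&v_l^T\\v_l&\Gamma_{l,-}\end{pmatrix},\qquad v_1=\frac{\rho x_i}{\sqrt d}\Big(g-\frac dN\mathbf 1\Big),\qquad v_2=\frac{\rho x_i}{N}\mathbf 1. \tag{A.12}
$$

Here the $v_l$ are padded with zeros, and $\Gamma_{l,-}\succeq I/2$ is built from $G'_-$ and $(x_j)_{j\ne i}$ alone.

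Define an auxiliary experiment by using (A.12) for all outcomes, with two changes. If $|g|_1>20d$, redraw $g$ from its law conditional on $|g|_1\le20d$. If $\Gamma_{l,-}\not\succeq I/2$, replace it by $I$. Then $|v_l|^2\le21\rho^2\le1/16$ for small $\rho$, so these matrices are valid covariances. The two experiments can be coupled to agree on $\mathcal E\cap\mathcal E_i$.

Next consider a reduced experiment, in which the mixture labels are observed and each $\Gamma_{l,-}$ is replaced by $I/2$. The auxiliary data can be generated from the reduced data by adding normal noise with covariance $\pi_l^{-2/k}(\Gamma_{l,-}-I/2)$ to the coordinates other than $i$. This operation does not involve $(x_i,g)$. Guessing $x_i$ is therefore at least as hard in the auxiliary experiment as in the reduced one.

Let $Q_\pm$ be the law of the reduced data given $x_i=\pm1$, averaged over $g$. Let $Q_0$ be the law with $v_1=v_2=0$. For an independent copy $g'$ of $g$, with corresponding vector $v_1'$,

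$$
v_1^Tv_1'\le\frac{\rho^2}{d}\Big(g^Tg'+\frac{d^2}{N}\Big),\qquad |v_2|^2=\frac{\rho^2}{N}.
$$

Lemma 1(c) and (A.9) give

$$
\begin{aligned}
1+\chi^2(Q_\pm,Q_0)&\le E\big\{1+4\pi_1(v_1^Tv_1')_++4\pi_2|v_2|^2\big\}^n\\
&\le E\exp\big\{4\rho^2(\log N)(g^Tg'+d^2/N)+4\rho^2\big\}\\
&\le(1-e^{-20})^{-2}\exp\big\{2N^{4\rho^2-\zeta}+4\rho^2\big\}.
\end{aligned}
$$

In the last line we removed the conditioning on $g$ and $g'$, after which $g^Tg'$ is Binomial$(N,d^2/N^2)$.

Choose $\rho$ small, with $4\rho^2\le\zeta/2$, and then $p_0$ large, so that $\chi^2(Q_\pm,Q_0)\le10^{-4}$. The total variation distance between $Q_+$ and $Q_-$ is then at most $0.01$. Returning to the original experiment, every guess $\hat x_i$ satisfies

$$
P(\hat x_i\ne x_i,\ \mathcal E\cap\mathcal E_i)\ge0.48. \tag{A.13}
$$

*Step 4: From signs to the operator norm.* Let $U$ be the $p\times2N$ matrix whose orthonormal columns are the normalized indicators of the groups of repeated coordinates. Let $Z$ and $\check Z$ be the cross blocks of $U^T\Sigma U$ and $U^T\check\Sigma U$. By (A.11), on $\mathcal E$,

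$$
Z=\frac{\rho h\pi_2^\beta}{9d}\operatorname{diag}(x)G'.
$$

Take $\hat x_i$ to be the sign of $(\check Z\mathbf 1)_i$, with ties broken arbitrarily. Say that $i$ is *missed* if the event in (A.13) occurs and row $i$ of $G$ has sum at least $d/10$. For a missed index,

$$
|((\check Z-Z)\mathbf 1)_i|\ge\rho h\pi_2^\beta/90.
$$

A row of $G$ has sum less than $d/10$ with probability at most $0.37$. Indeed, for $d\le10$ this probability is at most $e^{-d}$, and for $d>10$ Chebyshev's inequality applies. By (A.13), each index is missed with probability at least $0.1$. Consequently, with probability at least $1/20$, at least $N/20$ indices are missed. On that event,

$$
\|\check\Sigma-\Sigma\|\ge\frac{|(\check Z-Z)\mathbf 1|}{\sqrt N}\ge\frac{\rho h\pi_2^\beta}{90\sqrt{20}}\ge cR_n,
$$

by (A.10). The supremum over the class is at least the average over the prior. ∎

*Proof of Corollary 1.* Theorem 1 attains $r_n$, and the zero matrix has error $\|\Sigma\|\le\Lambda$. This settles the case $p\ge\Lambda n$. If $\Lambda=p$, then (10) gives $r_n\le p^{1-\eta}\epsilon^\beta\lesssim pn^{-\beta}$, so $R_n\asymp r_n$.

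For bounded $\Lambda$, it remains to attain $(p/n)^\beta$ when $n\ge32p$. Take a $1/4$-net of the unit sphere with at most $9^p$ points. For each $u$ in the net, estimate $u^T\Sigma u$ by the median of $32p$ block averages of $(u^TX_l)^2$. Apply Lemma 1(d) with $r=k/2$, Markov's inequality, and Lemma 1(a). All these estimates have error $O(\Lambda(p/n)^\beta)$, except with probability $9^pe^{-4p}\le1/p$.

Choose a symmetric matrix whose quadratic form fits these estimates best in the maximum norm. Its error has the same order, because $\|A\|\le2\max_u|u^TAu|$ over the net for every symmetric $A$. ∎

## REFERENCES

Abramovich, F., Benjamini, Y., Donoho, D. L., and Johnstone, I. M. (2006), "Adapting to Unknown Sparsity by Controlling the False Discovery Rate," *The Annals of Statistics*, 34, 584–653.

Avella-Medina, M., Battey, H. S., Fan, J., and Li, Q. (2018), "Robust Estimation of High-Dimensional Covariance and Precision Matrices," *Biometrika*, 105, 271–284.

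Batson, J., Spielman, D. A., and Srivastava, N. (2012), "Twice-Ramanujan Sparsifiers," *SIAM Journal on Computing*, 41, 1704–1721.

Bickel, P. J., and Levina, E. (2008), "Covariance Regularization by Thresholding," *The Annals of Statistics*, 36, 2577–2604.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013), "Bandits With Heavy Tail," *IEEE Transactions on Information Theory*, 59, 7711–7717.

Cai, T. T., and Liu, W. (2011), "Adaptive Thresholding for Sparse Covariance Matrix Estimation," *Journal of the American Statistical Association*, 106, 672–684.

Cai, T. T., and Zhou, H. H. (2012), "Optimal Rates of Convergence for Sparse Covariance Matrix Estimation," *The Annals of Statistics*, 40, 2389–2420.

Cherapanamjeri, Y., Tripuraneni, N., Bartlett, P. L., and Jordan, M. I. (2022), "Optimal Mean Estimation Without a Variance," in *Proceedings of the 35th Conference on Learning Theory*.

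Deshpande, Y., and Montanari, A. (2016), "Sparse PCA via Covariance Thresholding," *Journal of Machine Learning Research*, 17, 1–41.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016), "Sub-Gaussian Mean Estimators," *The Annals of Statistics*, 44, 2695–2725.

El Karoui, N. (2008), "Operator Norm Consistent Estimation of Large-Dimensional Sparse Covariance Matrices," *The Annals of Statistics*, 36, 2717–2756.

Fan, J., Wang, W., and Zhu, Z. (2021), "A Shrinkage Principle for Heavy-Tailed Data: High-Dimensional Robust Low-Rank Matrix Recovery," *The Annals of Statistics*, 49, 1239–1266.

Feige, U., and Ofek, E. (2005), "Spectral Techniques Applied to Sparse Random Graphs," *Random Structures & Algorithms*, 27, 251–275.

Goes, J., Lerman, G., and Nadler, B. (2020), "Robust Sparse Covariance Estimation by Thresholding Tyler's M-Estimator," *The Annals of Statistics*, 48, 86–110.

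Le, C. M., Levina, E., and Vershynin, R. (2017), "Concentration and Regularization of Random Graphs," *Random Structures & Algorithms*, 51, 538–561.

Lepskii, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Matula, D. W., and Beck, L. L. (1983), "Smallest-Last Ordering and Clustering and Graph Coloring Algorithms," *Journal of the ACM*, 30, 417–427.

Nemirovsky, A. S., and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley.

Rothman, A. J., Levina, E., and Zhu, J. (2009), "Generalized Thresholding of Large Covariance Matrices," *Journal of the American Statistical Association*, 104, 177–186.

Srivastava, N., and Vershynin, R. (2013), "Covariance Estimation for Distributions With 2+ε Moments," *The Annals of Probability*, 41, 3081–3111.

Tikhomirov, K. (2018), "Sample Covariance Matrices of Heavy-Tailed Distributions," *International Mathematics Research Notices*, 2018, 6254–6289.

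von Bahr, B., and Esseen, C.-G. (1965), "Inequalities for the rth Absolute Moment of a Sum of Random Variables, 1 ≤ r ≤ 2," *The Annals of Mathematical Statistics*, 36, 299–303.

Yuan, M. (2010), "High Dimensional Inverse Covariance Matrix Estimation via Linear Programming," *Journal of Machine Learning Research*, 11, 2261–2286.
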